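# How high is high enough? An all-or-nothing law for recovering latent geometry from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many features are needed to recover the latent manifold in the random function model with $n$ samples, $p$ i.i.d. features and noise level $\sigma$. A generic manifold, of any correlation rank, can be recovered in Gromov–Hausdorff distance once $p\to\infty$, $p\ge\sigma^2n^{-o(1)}$ and $p\ge(1+\epsilon)\sigma^4/(n\lambda_1^2)$, where $\lambda_1$ is its *largest* principal variance. A single visible principal component therefore suffices, even when infinitely many others are buried in noise. None of the three conditions can be relaxed in the worst case. For Gaussian data with $n=O(p)$ we obtain a sharp threshold for each generic manifold separately. On one side of it the data cannot reliably be told from pure noise. On the other, one estimator, which knows nothing about the manifold, recovers its whole geometry and all its persistence diagrams.

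## 1 Introduction

**Latent geometry under noise.** Manifold learning and topological data analysis (TDA) seek the shape of a set $\mathcal M$ underlying data $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^p$. Sansford, Whiteley and Rubin-Delanchy [1] asked how large $p$ must be for this shape to emerge when each feature is a random function of a latent position. For i.i.d. features, they bound the error in normalised dot products by a multiple of $(1+\sigma^2)\sqrt{\log n/p}$. This is small when
$$p\gg(1+\sigma^4)\log n. \tag{1}$$
Condition (1) concerns the raw point-cloud, and it becomes harder to meet as data accumulate. It does not say when the data *contain* the shape.

**What spectral theory leaves open.** Principal component analysis (PCA) tolerates far more noise. It detects a direction of variance $\lambda_k$ when $\lambda_k>\sigma^2/\sqrt{np}$ [3, 4, 5]. Existing methods for unknown latent distributions in this critical regime recover the projection onto the detected directions [6, 7]. A projection may have the wrong topology, and when $\mathcal M$ spans infinitely many directions it always has the wrong geometry. This suggests that shape emerges gradually, one direction at a time. We show that it typically emerges all at once.

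**Contributions.**

- In section 2 we introduce the *seed rank*, the number of leading principal components from which all the others can be generated. It is generically one.
- In section 3 we reconstruct $\mathcal M$ from weak estimates of such components, using statistics indexed by trees.
- In section 4 we give matching necessary and sufficient conditions for recovery. For generic manifolds, they replace (1) by
$$p\to\infty,\qquad p\ge\sigma^2n^{-o(1)},\qquad p\ge(1+\epsilon)\frac{\sigma^4}{n\lambda_1^2}.$$
- In section 5 we prove the all-or-nothing law: for Gaussian data with $n=O(p)$, recovering an unknown generic manifold is possible at the same noise threshold as detecting a known one.

Our tree statistics are influenced by the method of moments for networks [8], and section 5 uses the low-overlap second moment of [9, 10]. Appendix A discusses related work. All proofs are in the subsequent appendices.

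**Notation and conventions.** Limits are as $n\to\infty$, with $p$ and $\sigma$ depending on $n$. "With high probability" means with probability tending to one. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$, and $\|\cdot\|_4$ is the $L^4$ norm of a random variable. We write $d_{\mathrm{GH}}$ and $d_{\mathrm b}$ for the Gromov–Hausdorff and bottleneck distances, and $\mathrm{dgm}$ for the Rips persistence diagram in any fixed degree. Constants $c,C$ may change between lines. Estimators may use $\sigma$ and may be randomised.

## 2 Random functions and the seed rank

**Model definition.** Let $\mathcal Z$ be a compact metric space, and let $z_1,\dots,z_n$ be unobserved i.i.d. draws from a probability measure $\nu$ with support $\mathcal Z$. We observe
$$\mathbf Y_i=(X_1(z_i),\dots,X_p(z_i))+\boldsymbol\mu+\sigma\mathbf E_i,$$
where $\boldsymbol\mu\in\mathbb R^p$ is arbitrary and unknown. The positions, functions and noise are independent, and their laws do not depend on $n$.

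**A1.** The $X_j$ are i.i.d. copies of a nonzero, jointly measurable, mean-square continuous random function $X$, with $\mathbb EX(z)=0$, $\sup_z\|X(z)\|_4<\infty$ and $\int X\,d\nu=0$.

**A2.** The entries of the $\mathbf E_i$ are i.i.d., with mean zero, variance one and finite fourth moment.

This is the model of [1, 2] with i.i.d. features, so the ambient intrinsic dimension of [1] equals $p$. The condition $\int X\,d\nu=0$ assigns feature averages to $\boldsymbol\mu$. Our estimators are translation invariant, so in the proofs we take $\boldsymbol\mu=0$ and write the $n\times p$ data matrix as $\mathbf Y=\mathbf X+\sigma\mathbf E$.

Let $K$ be the integral operator on $L^2(\nu)$ with kernel $\kappa(z,z')=\mathbb E[X(z)X(z')]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues and $u_k$ corresponding continuous orthonormal eigenfunctions. Their number $r\le\infty$ is the *correlation rank*. By Mercer's theorem,
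$$\kappa(z,z')=\phi(z)\cdot\phi(z'),\qquad \phi=(\lambda_k^{1/2}u_k)_{k}.$$
The map $\phi$ takes values in $\mathcal H=\mathbb R^r$ or $\ell_2$, and $\int\phi\,d\nu=0$. Our target is the compact set $\mathcal M=\phi(\mathcal Z)$, which is the manifold of [1] rescaled by $p^{-1/2}$. Mercer's theorem also gives
$$\tau_s:=\sup_z\Big(\sum_{k>s}\lambda_ku_k(z)^2\Big)^{1/2}\to0\qquad(s\to\infty).$$

**Generating one component from another.** Principal components are uncorrelated, but on a manifold they are usually dependent. For $F\subset C(\mathcal Z)$, let $\mathcal A(F)$ be the smallest closed subalgebra of $C(\mathcal Z)$ that contains $F$ and the constants and is mapped into itself by $K$. We say that $F$ *generates* if $\mathcal A(F)$ contains every $u_k$.

Let $\lambda_*$ be the largest $\lambda>0$ for which $\{u_k:\lambda_k\ge\lambda\}$ generates, with $\lambda_*=0$ if there is none. When $\lambda_*>0$ it equals $\lambda_{r_*}$, where the *seed rank* $r_*$ is the least $s$ for which $\{u_1,\dots,u_s\}$ generates. The model is *irreducible* if every eigenfunction with positive eigenvalue generates on its own. In that case $r_*=1$ and $\lambda_*=\lambda_1$.

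Every centred continuous map $\phi:\mathcal Z\to\mathcal H$ defines a kernel, and hence a Gaussian model.

**Proposition 1.** *Let $\mathcal Z$ be a compact connected smooth manifold of positive dimension, and fix $\nu$ and an integer $q\ge0$. Among centred maps in $C^q(\mathcal Z,\mathcal H)$, the irreducible ones contain an open dense set if $\mathcal H=\mathbb R^r$, and a dense $G_\delta$ set if $\mathcal H=\ell_2$.*

**A toy example: a loop in the plane.** Suppose $r=2$ and $\lambda_1>\lambda_2$. Then
$$K(u_1^l)=\lambda_1\Big(\int u_1^{l+1}d\nu\Big)u_1+\lambda_2\Big(\int u_1^lu_2\,d\nu\Big)u_2 .$$
Thus $r_*=1$ unless $\mathbb E[u_2\mid u_1]=0$. When $\lambda_2<\sigma^2/\sqrt{np}<\lambda_1$, the projection visible to PCA is an interval. Our estimator recovers the loop.

**Symmetric examples.** If $u_1,\dots,u_s$ separate the points of $\mathcal M$, they generate, by Stone–Weierstrass. Consider an idealised grid-cell population [12], in which $X$ is a uniformly random translate of a hexagonally symmetric tuning curve on a uniformly sampled flat torus. The six fundamental Fourier modes have equal variance and separate points. If they are the strongest modes, then $\lambda_*=\lambda_1$, whatever higher harmonics are present.

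## 3 The manifold grows from weak seeds

**Pilot weights and seeds.** Hold out the last $n'=\lfloor n/\log(n\wedge p)\rfloor$ rows and the last $p'=\lfloor p/\log(n\wedge p)\rfloor$ columns of $\mathbf Y$. The remaining $N\times P$ block is the *pilot matrix* $\mathbf Y^0$. Let $w_1,w_2,\dots\in\mathbb R^N$ be weight vectors computed from $\mathbf Y^0$, each summing to zero. They define unobserved *seeds*
$$h_a=\frac1N\sum_{i\le N}w_{ai}\,\phi(z_i),\qquad f_a(z)=\phi(z)\cdot h_a .$$
The *size* of the weights is the least $A\ge1$ that bounds, for all $z$ and $a$,
$$\|X(z)\|_4,\qquad\Big\|\frac1N\sum_iw_{ai}X(z_i)\Big\|_4,\qquad\frac{\|w_a\|}{\sqrt{N(1+\sigma^2/p)}}.$$
The $L^4$ norms are over an independent copy of $X$ only. In particular $\|\phi(z)\|,\|h_a\|\le A$.

**Tree statistics.** A *tree* $T$ will mean a finite tree whose vertices may carry *legs*, each labelled by a seed index. Let $|T|$ be the total number of vertices, edges and legs. Define
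$$M(T)=\int\prod_{\text{edges }\{v,v'\}}\kappa(z_v,z_{v'})\prod_{\text{legs }(v,a)}f_a(z_v)\prod_v\nu(dz_v). \tag{2}$$

To estimate $M(T)$, give each edge or leg $e$ its own block $J_e$ of $\lfloor p'/|T|\rfloor$ held-out columns. Give each vertex $v$ its own $\lfloor n'/|T|^2\rfloor$ *units*. A unit $\iota$ consists of a main held-out row $i$ and one reference held-out row $i_e$ for each $e$ incident to $v$. No row is used twice. For $j\in J_e$ put
$$D_{\iota j}=Y_{ij}-Y_{i_ej},\qquad V_{aj}=\frac1N\sum_{i\le N}w_{ai}Y_{ij}.$$
Let $\widehat M(T)$ be the average, over all choices of a unit $\iota_v$ for each $v$ and a column $j_e\in J_e$ for each $e$, of
$$\prod_{e=\{v,v'\}}D_{\iota_vj_e}D_{\iota_{v'}j_e}\prod_{e=(v,a)}D_{\iota_vj_e}V_{aj_e}. \tag{3}$$
Summing inwards from the leaves computes it in $O(np)$ operations.

Let $\mathcal F$ be generated by $\mathbf Y^0$, the weights and $z_1,\dots,z_N$.

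**Proposition 2.** *Assume A1–A2, $N\ge n'$, and that all blocks are nonempty. Then $\mathbb E[\widehat M(T)\mid\mathcal F]=M(T)$ and*
$$\operatorname{Var}[\widehat M(T)\mid\mathcal F]\le C_TA^{4|T|}\Big(\frac1{p'}+\frac{\omega^{2|T|}}{n'}\Big),\qquad\omega=1+\frac{1+\sigma^2}{p'}+\frac{(1+\sigma^2)^2}{n'p'}, \tag{4}$$
*where $C_T$ depends only on $T$.*

No eigenvalue appears in (4). Tree moments can therefore be estimated even when they describe directions far below the PCA threshold.

**From tree moments to geometry.** Write $\theta_n=\sigma^2/\sqrt{np}$, and consider the conditions:

**C1.** $p\to\infty$.

**C2.** $\sigma^2/p\le n^{o(1)}$.

**Theorem 1.** *Assume A1–A2, C1–C2, $\theta_n=O(1)$ and $A=O_{\mathbb P}(1)$. There is a finite Euclidean set $\widehat{\mathcal M}$, computed from the tree statistics by a rule depending only on $(n,p,\sigma)$, with the following property. Let $\mathcal G\subset\mathcal H^{\mathbb N}$ be closed in the product of the weak topologies. Suppose that $u_1,\dots,u_s\in\mathcal A(f_1,f_2,\dots)$ whenever $h=(h_a)\in\mathcal G$. Then for every $\epsilon>0$,*
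$$\mathbb P\big(h\in\mathcal G,\ d_{\mathrm{GH}}(\widehat{\mathcal M},\mathcal M)>\tau_s+\epsilon\big)\to0 .$$

The estimator does not need to know which seeds are informative, and adding useless seeds does no harm.

## 4 Consistency of persistence diagrams

Let $\Pi$ denote centring of columns, and let $\Pi\mathbf Y^0=\sum_ad_a\hat{\mathbf u}_a\hat{\mathbf v}_a^\top$ be a singular value decomposition with $d_1\ge d_2\ge\cdots>0$. Define the *PCA weights*
$$w_a=\sqrt N\,\hat{\mathbf u}_a\quad\text{if }N\le P,\qquad w_a=d_a\hat{\mathbf u}_a/\sqrt P\quad\text{if }N>P,$$
with $w_a=0$ beyond the rank. Our third condition is:

**C3.** $\limsup\theta_n<\lambda_*$, or $\theta_n\to0$.

**Theorem 2.** *Under A1–A2 and C1–C3, the estimator with PCA weights satisfies*
$$d_{\mathrm{GH}}(\widehat{\mathcal M},\mathcal M)\to0,\qquad d_{\mathrm b}\big(\mathrm{dgm}(\widehat{\mathcal M}),\mathrm{dgm}(\mathcal M)\big)\to0$$
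*in probability.*

No smoothness, finite rank or sub-Gaussianity is assumed. For fixed $\sigma$ the conditions reduce to $p\to\infty$, however slowly. The theorem also covers $\sigma^2\ge p$, where individual latent positions cannot be estimated consistently.

**Theorem 3.** *Fix $\lambda>0$. Suppose that some estimator is consistent in $d_{\mathrm{GH}}$ for every model with Gaussian features and noise in which $\mathcal M$ is a smooth closed curve or torus and $\lambda_*\ge\lambda$. Then C1 and C2 hold, and $\limsup\theta_n\le\lambda$.*

Together these theorems characterise recovery over the class $\lambda_*\ge\lambda$, apart from the boundary case $\limsup\theta_n=\lambda$. The obstructions from noise are topological: a circle cannot reliably be distinguished from a torus.

## 5 All or nothing

Theorem 3 is a worst-case statement. Particular signals can be detected when PCA sees nothing, as happens for mixtures of many clusters [13]. We now find the threshold for each irreducible manifold separately.

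**A3.** The function $X$ and the noise are Gaussian, and $n=O(p)$.

Let $\mathsf P_\sigma$ be the law of $\mathbf X+\sigma\mathbf E$ and $\mathsf Q_\sigma$ the law of $\sigma\mathbf E$. Define the *detection threshold*
$$\sigma_c=\sup\{\sigma:\text{some test of }\mathsf Q_\sigma\text{ against }\mathsf P_\sigma\text{ has level at most }1/n\text{ and power at least }1/2\}.$$
These tests may use full knowledge of $\phi$ and $\nu$.

**Theorem 4.** *Assume A1–A3. Then $(\lambda_1-o(1))\sqrt{np}\le\sigma_c^2\le O(\sqrt{np})$. There is an estimator $\widehat{\mathcal M}$, depending only on the data and $\sigma$, such that for every $\epsilon\in(0,1)$:*

1. *If $\sigma\ge(1+\epsilon)\sigma_c$, then $\mathsf P_\sigma$ is contiguous to $\mathsf Q_\sigma$. That is, events whose probability vanishes under pure noise also have vanishing probability under the model.*
2. *If $\sigma\le(1-\epsilon)\sigma_c$ and the model is irreducible, then $d_{\mathrm{GH}}(\widehat{\mathcal M},\mathcal M)\to0$ and $d_{\mathrm b}(\mathrm{dgm}(\widehat{\mathcal M}),\mathrm{dgm}(\mathcal M))\to0$ in probability.*

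In the first case, no procedure reliably distinguishes $\mathcal M$ from a single point. For a generic manifold there is thus no intermediate phase in which only its existence, its topology or one of its projections can be learned.

The estimator supplements the PCA weights with posterior samples drawn under a countable list of candidate priors. The proof shows that detectability forces one of these samples to give a nonzero seed, and then applies theorem 1.

## 6 Limitations and outlook

Our results concern consistency, and give no useful rate of convergence. The estimator of theorem 2 accesses the data only through PCA and tree statistics, but it uses moments of high order and is not proposed as a practical algorithm. The posterior sampling in theorem 4 may take exponential time. We do not evaluate $\sigma_c$ in general, although the proof of theorem 3 gives $\sigma_c^2\sim\lambda_1\sqrt{np}$ for a round circle.

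We have assumed independent features and a known noise level. Finding the thresholds for the general covariances $\boldsymbol\Sigma(z)$ of [1] remains open. For practice, the results suggest that discarding all components inside the noise bulk before running TDA can discard recoverable topology.

## References

[1] H. Sansford, N. Whiteley, P. Rubin-Delanchy. How high is 'high'? Rethinking the roles of dimensionality in topological data analysis and manifold learning. arXiv:2505.16879, 2025.

[2] N. Whiteley, A. Gray, P. Rubin-Delanchy. Statistical exploration of the manifold hypothesis. arXiv:2208.11665.

[3] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[4] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

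[5] M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.*, 2023.

[6] E. Abbe, S. Li, A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.*, 2023.

[7] X. Zhong, C. Su, Z. Fan. Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. B*, 2022.

[8] P. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.

[9] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv preprint, 2024.

[10] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

[11] F. Chazal, V. de Silva, S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata*, 2014.

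[12] R. Gardner et al. Toroidal topology of population activity in grid cells. *Nature*, 2022.

[13] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

[14] Y. Hiraoka, Y. Imoto, S. Kanazawa, E. Liu. Curse of dimensionality on persistence diagrams. arXiv:2404.18194.

[15] S. Damrich, P. Berens, D. Kobak. Persistent homology for high-dimensional data based on spectral methods. *NeurIPS*, 2024.

[16] C. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 2012.

[17] C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv preprint, 2023.

[18] T. Lesieur, F. Krzakala, L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.

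[19] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv preprint, 2017.

[20] L. Bardone, S. Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML*, 2024.

[21] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 1991.

[22] J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.

[23] A. El Alaoui, F. Krzakala, M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.

[24] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

[25] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

[26] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

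[27] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[28] Z. Bai, Y. Yin. Convergence to the semicircle law. *Ann. Probab.*, 1988.

[29] B. Chen, G. Pan. Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. *Bernoulli*, 2012.

[30] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[31] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

# Appendices

## A Related work

**Manifolds and TDA under noise.** Whiteley et al. [2] prove uniform consistency of PCA scores for finite correlation rank when $n,p/n\to\infty$. The failure of raw persistence diagrams under high-dimensional noise, and spectral remedies, are studied in [14, 15]. Manifold deconvolution [16, 17] allows non-vanishing noise, but those results do not locate a joint threshold in $(n,p,\sigma)$.

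**Spiked matrices.** The closest results for unknown latent distributions are [6, 7]. The first recovers the projection of a sparse graphon onto eigenvalues above the spectral threshold. The second estimates the joint distribution of principal components above the corresponding threshold. Our theorems recover the components below it as well. For a known prior of finite rank, Bayes-optimal estimation is analysed in [18, 19]. Lemma 3 below adapts the argument of [4, 5] to infinite rank.

**Dependence between components.** The idea that an easy direction helps to find a dependent hard one appears in [20], and our toy example is a form of inverse regression [21]. Moments of acyclic graphs were used to fit network models in [8]. The algebra $\mathcal A(F)$ is a seeded version of colour refinement for graphons [22].

**Detection and recovery.** Detection is known to share a threshold with *weak* recovery of the latent variables in rank-one Wigner models [23] and sparse block models [9], with the prior known. Theorem 4 concerns consistent recovery of an unknown, possibly infinite-dimensional object. Our lower bounds use moment matching as in [25] and a second-moment calculation as in [24]. The term "all-or-nothing" comes from sparse estimation [26].

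## B Proofs and supporting results for section 2

**Lemma 1.** *The set $\mathcal V=\{h\in\mathcal H:\phi\cdot h\in\mathcal A(F)\}$ is a closed subspace, invariant under projection onto each eigenspace of $\Lambda=\operatorname{diag}(\lambda_k)$.*

*Proof.* It is closed because $\phi$ is bounded. Since $K(\phi\cdot h)=\phi\cdot\Lambda h$, it is invariant under $\Lambda$. Each $\lambda_k$ is isolated in the spectrum, so its eigenprojection is a norm limit of polynomials in $\Lambda$. ∎

*Proof of proposition 1.* Where $\lambda_k$ is positive and simple, $u_k$ depends continuously on $\phi$ in supremum norm, up to sign. So do the vectors $g_{kl}=\int u_k^l\phi\,d\nu$. Within this open set of maps, define $O_{k,\epsilon}$ as follows.

- If $\mathcal H=\mathbb R^r$, require that the $g_{kl}$, $l\ge1$, span $\mathbb R^r$.
- If $\mathcal H=\ell_2$, require that the span of finitely many $g_{kl}$ lies at distance less than $\epsilon$ from every point of $\phi(\mathcal Z)$.

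These sets are open, using compactness of $\phi(\mathcal Z)$ in the second case. Suppose $\phi$ lies in $O_{k,1/j}$ for all $k$ and $j$. Then all positive eigenvalues are simple, and for each $k$ the closed span of the $g_{kl}$ contains $\phi(\mathcal Z)$. Since $K(u_k^l)=\phi\cdot g_{kl}$, each $u_k$ generates. By Baire's theorem it remains to show that $O_{k,\epsilon}$ is dense.

Any centred map can be approximated in $C^q$ by a centred map into $\mathbb R^d$ with $d$ distinct positive eigenvalues, where $d\ge k$, and $d=r$ in the finite case. To do so, project, perturb the coordinates to be linearly independent, and slightly rescale the principal axes. Write the result in principal coordinates $(\phi_1,\dots,\phi_d)$, listing $\lambda_k^{1/2}u_k$ first.

The function $u_k$ is continuous and nonconstant on a connected space, so its law has infinite support. Let $\pi_0=1,\pi_1(x)=x,\pi_2,\dots$ be the orthonormal polynomials of that law. For $2\le l\le d$, replace $\phi_l$ by $\phi_l+\eta\pi_l(u_k)$. These coordinates remain orthogonal to $1$ and $u_k$, so for small $\eta$ the function $u_k$ is still the $k$th eigenfunction, with a simple eigenvalue.

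The vectors $\int\pi_l(u_k)\phi\,d\nu$, $1\le l\le d$, now form a matrix $\lambda_k^{1/2}\oplus(\mathbf M+\eta\mathbf I)$, with $\mathbf M$ independent of $\eta$. This is invertible for all small $\eta\ne0$, so the perturbed map lies in $O_{k,\epsilon}$. ∎

## C Proofs and supporting results for section 3

*Proof of proposition 2.* Work conditionally on $\mathcal F$. Given also the held-out positions, the factors of (3) belonging to different $e$ are independent. An edge has mean
$$(\phi(z_i)-\phi(z_{i_e}))\cdot(\phi(z_{i'})-\phi(z_{i'_e})),$$
and a leg has mean $(\phi(z_i)-\phi(z_{i_e}))\cdot h_a$. Each reference position occurs once and $\int\phi\,d\nu=0$, so averaging over positions gives (2).

For the variance, choose two terms of the average independently and uniformly. Let $S$ be the set of vertices at which they use the same unit, and $U$ the set of edges and legs at which they use the same column. This pattern has probability at most $C_T(n')^{-|S|}(p')^{-|U|}$. If $S=U=\emptyset$, the terms are independent.

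Otherwise we bound the expectation of their product. Given the positions, it factorises over $e$. Let $s_e$ be the number of endpoints of $e$ in $S$. A noise variable contributes only when it occurs in both terms. By Hölder's inequality, the absolute value of the factor at $e$ is at most $CA^4$ times
$$\begin{cases}1,&e\notin U,\\(1+\sigma^2)^{s_e},&e\in U\text{ an edge},\\(1+\sigma^2)^{s_e}(1+\omega\sigma^2/n'),&e\in U\text{ a leg}.\end{cases}$$
The last case uses that the noise in $V_{aj}$ has variance $\sigma^2\|w_a\|^2/N^2\le A^2\omega\sigma^2/n'$. The product of these bounds also dominates $M(T)^2$, and so bounds the covariance up to a factor of two.

Attach one factor $1/p'$ to each $e\in U$. Its contribution is then at most $CA^4$ times
$$\frac1{p'}+\frac{\omega^2}{n'}\ \ (s_e=0),\qquad\omega^2\ \ (s_e=1),\qquad n'\omega\ \ (s_e=2).$$
If $S\ne\emptyset$, at most $|S|-1$ edges have $s_e=2$, because $T$ has no cycles. The pattern therefore contributes at most $C_TA^{4|T|}\omega^{2|T|}/n'$. If $S=\emptyset$, it contributes at most $C_TA^{4|T|}(1/p'+\omega^2/n')^{|U|}$, with $1\le|U|\le|T|$. Summing over patterns gives (4). ∎

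*Proof of theorem 1.*

**Step 1: coordinates for the manifold.** For a rooted tree, let $T(z)$ be the integral (2) with the root variable fixed at $z$. Gluing roots multiplies these functions, and attaching a new root applies $K$. Their linear span is therefore dense in $\mathcal A(f_1,f_2,\dots)$.

Enumerate the rooted trees as $T_1,T_2,\dots$, and put $g_l=\int T_l\,\phi\,d\nu$. Define
$$\zeta_m(z)=(KT_l(z))_{l\le m}=(\phi(z)\cdot g_l)_{l\le m},\qquad\Gamma_m=\Big(\int T_l\,KT_{l'}\,d\nu\Big)_{l,l'\le m}=(g_l\cdot g_{l'})_{l,l'\le m},$$
and $\psi_m=(\Gamma_m+\mathbf I/m)^{-1/2}\zeta_m$. Then $\psi_m=B_m\phi$ for a linear map $B_m$ satisfying
$$B_m^*B_m=I-\Big(I+m\sum_{l\le m}g_l\otimes g_l\Big)^{-1}.$$
These operators increase with $m$ to the projection onto the closed span of the $g_l$. In particular $\|B_m\|\le1$. If $h\in\mathcal G$, that span contains $\int u_k\phi\,d\nu$ for $k\le s$, and hence the first $s$ coordinate axes. Consequently
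$$\lim_m\|\psi_m(z)-\psi_m(z')\|\ge\|\phi(z)-\phi(z')\|-2\tau_s .$$

Fix $A_0$. The set $\mathcal G_0=\{h\in\mathcal G:\sup_a\|h_a\|\le A_0\}$ is compact. On it, weak convergence of $h_a$ implies uniform convergence of $f_a$, because $\mathcal M$ is compact. Thus $\|\psi_m(z)-\psi_m(z')\|$ is continuous on $\mathcal G_0\times\mathcal Z^2$ and increasing in $m$. By compactness, for all large $m$ it exceeds $\|\phi(z)-\phi(z')\|-2\tau_s-\epsilon$ throughout that set. The Gromov–Hausdorff distance is at most half the distortion of a correspondence, so
$$d_{\mathrm{GH}}(\psi_m(\mathcal Z),\mathcal M)\le\tau_s+\epsilon/2\qquad\text{for all }h\in\mathcal G_0\text{ and all large }m. \tag{5}$$

**Step 2: estimating the law of $\psi_m$.** Put $L_m=(2m^2+1)^m$ and $\delta_m=1/(mL_m)$. If $A\le m$, then $\zeta_m$ takes values in a cube, and $\Gamma_m$ lies in a compact set of positive semidefinite matrices, both depending only on $m$. Consider the compact space of pairs consisting of a law on that cube and a matrix in that set.

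The mixed moments and matrix entries are continuous and separate the points of this space. For the true pair, each is a tree moment $M(T)$. The law of $(\Gamma+\mathbf I/m)^{-1/2}\zeta$ is a continuous function of the pair. By compactness, there are a finite family $\mathcal S_m$ of these tree moments and a number $\epsilon_m>0$ with the following property: pairs that agree on $\mathcal S_m$ to within $2\epsilon_m$ give laws at Prokhorov distance less than $\delta_m$. Both depend only on $m$.

Choose $m$ to be the largest integer at most $n$ such that proposition 2 applies to every tree in $\mathcal S_m$ and the bounds (4), with $A=m$, sum to at most $\epsilon_m^2/m$. Our assumptions give $p'\to\infty$ and $\omega=n^{o(1)}$, so $m\to\infty$.

From a fixed countable dense set of pairs, select the first that matches the estimates $\widehat M(T)$, $T\in\mathcal S_m$, to within $\epsilon_m$. Let $\hat\eta$ be the resulting law on $\mathbb R^m$. By Chebyshev's inequality, outside an event of probability $\mathbb P(A>m)+4/m\to0$, all these estimates are accurate to $\epsilon_m/2$. The selection is then possible, and $\hat\eta$ is within Prokhorov distance $\delta_m$ of the law $\eta$ of $\psi_m(z)$, $z\sim\nu$.

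**Step 3: estimating the support.** Define
$$\widehat{\mathcal M}=\{x\in m^{-1}\mathbb Z^m:\hat\eta(B(x,m^{-1/2}))>\delta_m\},$$
or a single point if the construction fails or this set is empty. On the good event of step 2, every point of $\widehat{\mathcal M}$ lies within $2m^{-1/2}$ of $\psi_m(\mathcal Z)$.

Conversely, compactness and full support give $c>0$ such that each set $\{z':\|\phi(z')-\phi(z)\|<\epsilon/4\}$ has measure at least $c$. Its image under $\psi_m$ lies in $[-m,m]^m$. This cube is covered by $L_m$ balls of radius $m^{-1/2}/2$ centred at lattice points. For large $m$, one of them receives mass at least $c/L_m>2\delta_m$ from that set. Its centre belongs to $\widehat{\mathcal M}$ and lies within $\epsilon/4+m^{-1/2}$ of $\psi_m(z)$.

The Hausdorff distance between $\widehat{\mathcal M}$ and $\psi_m(\mathcal Z)$ is thus below $\epsilon/2$ with high probability. Combine this with (5) and let $A_0\to\infty$. ∎

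## D Proofs and supporting results for section 4

For an $n_1\times n_2$ matrix $\mathbf Z$, write
$$\mathbf G(\mathbf Z)=\frac{\mathbf Z\mathbf Z^\top-\sigma^2n_2\mathbf I}{n_1n_2},\qquad\|\mathbf Z\|_\circ=\frac{\|\mathbf Z\|_{\mathrm F}}{\sqrt{n_1n_2}}.$$

**Lemma 2.** *Let $\mathbf N$ be $\sigma\mathbf E$, $\sigma\Pi\mathbf E$ or the transpose of one of these, and let $(\mathbf S,\mathbf S')$ be independent of $\mathbf N$. Then*
$$\mathbb E\big[\|\mathbf G(\mathbf S+\mathbf N)-\mathbf G(\mathbf S'+\mathbf N)\|\ \big|\ \mathbf S,\mathbf S'\big]\le\big(\|\mathbf S\|_\circ+\|\mathbf S'\|_\circ+2\sigma/\sqrt{n_2}\big)\|\mathbf S-\mathbf S'\|_\circ .$$

*Proof.* Expand the difference, and use $\mathbb E\|\mathbf D\mathbf N^\top\|_{\mathrm F}^2\le\sigma^2n_1\|\mathbf D\|_{\mathrm F}^2$ for deterministic $\mathbf D$. ∎

The Karhunen–Loève expansion gives $X_j=\sum_k\lambda_k^{1/2}\xi_{jk}u_k$. For each $j$, the $\xi_{jk}$ are centred and orthonormal, with finite fourth moments. Let $\mathbf Z$ be a column-centred data matrix from the model, or its transpose, of size $n_1\times n_2$. Before centring, its signal is $\sum_k\lambda_k^{1/2}\mathbf a_k\mathbf b_k^\top$, where $\mathbf a_k,\mathbf b_k$ are $(u_k(z_i))_i$ and $(\xi_{jk})_j$ in the appropriate order. Put $\bar{\mathbf a}_k=\mathbf a_k/\sqrt{n_1}$.

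Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\mathbf G=\mathbf G(\mathbf Z)$. Let $\mathbf o_a\in\mathbb R^s$ list the inner products of its $a$th unit eigenvector with $\bar{\mathbf a}_1,\dots,\bar{\mathbf a}_s$.

**Lemma 3.** *Suppose $n_1\to\infty$, $n_1/n_2\to y\in[0,\infty)$ and $\sigma^2/\sqrt{n_1n_2}\to\theta<\lambda_s$. Put $b=\theta(2+\sqrt y)$. There is $c>0$ such that, for every $\delta>0$, some $m_0$ satisfies*
$$\liminf\ \mathbb P\Big(\sum_{a\le m_0:\ \gamma_a\ge b+c}\mathbf o_a\mathbf o_a^\top\succeq c\,\mathbf I_s\Big)\ge1-\delta .$$

*Proof.* Let $\mathbf N$ be the noise part of $\mathbf Z$ and $\mathbf W=\mathbf G(\mathbf N)$. We use two classical facts about i.i.d. matrices with finite fourth moment ([27] for $y>0$; [28, 29] for $y=0$).

- The spectral distribution of $\mathbf W$ converges to a centred and rescaled Marchenko–Pastur or semicircle law with right endpoint $b$.
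- The largest eigenvalue of $\mathbf W$ is at most $b+o_{\mathbb P}(1)$.

Centring preserves both, since it is a perturbation of bounded rank and $\|\Pi\mathbf E\|\le\|\mathbf E\|$. The Stieltjes transform $g$ of the limit, normalised so that $g(x)\sim1/x$, has $g(b+)=1/(\theta(1+\sqrt y))$. If $\theta=0$, then $g(x)=1/x$.

For finite $R$ with $s\le R\le r$, put $\mathbf c_k=\mathbf N\mathbf b_k/(n_2\sqrt{n_1})$ and
$$\mathbf G_R=\mathbf W+\sum_{k\le R}\big[\lambda_k\bar{\mathbf a}_k\bar{\mathbf a}_k^\top+\lambda_k^{1/2}(\bar{\mathbf a}_k\mathbf c_k^\top+\mathbf c_k\bar{\mathbf a}_k^\top)\big].$$
Centring changes the signal by $o_{\mathbb P}(1)$ in $\|\cdot\|_\circ$, and truncation changes it by $\sum_{k>R}\lambda_k$ in mean square. Also $\mathbf b_k\cdot\mathbf b_l/n_2\to\delta_{kl}$ and $\sigma^2/n_2\to\theta\sqrt y$. Lemma 2 therefore gives
$$\lim_{R\to r}\limsup_n\mathbb P(\|\mathbf G-\mathbf G_R\|>\epsilon)=0\qquad(\epsilon>0). \tag{6}$$

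Fix a nonreal $x$ and let $\mathbf H=(x-\mathbf W)^{-1}$. The arrays $(\mathbf a_k)_k$ and $(\mathbf b_k)_k$ have i.i.d. centred rows, and are independent of each other and of $\mathbf N$. A bilinear form in their columns with matrix $\mathbf M$ has variance $O(\|\mathbf M\|_{\mathrm F}^2)$. Both $\mathbf H/n_1$ and $\mathbf N^\top\mathbf H\mathbf N/(n_1n_2^2)$ have rank at most $n_1$ and norm $O_{\mathbb P}(1/n_1)$, and $\|\mathbf c_l\|=O_{\mathbb P}(1)$. Computing traces, we obtain in probability
$$\bar{\mathbf a}_k^\top\mathbf H\bar{\mathbf a}_l\to\delta_{kl}\,g,\qquad\bar{\mathbf a}_k^\top\mathbf H\mathbf c_l\to0,\qquad\mathbf c_k^\top\mathbf H\mathbf c_l\to\delta_{kl}\,\tilde g,$$
where $\tilde g=y(xg-1)+\theta\sqrt y\,g$. For $\operatorname{Im}x$ large, the Woodbury identity yields
$$\bar{\mathbf a}_k^\top(x-\mathbf G_R)^{-1}\bar{\mathbf a}_l\to\delta_{kl}\frac{g(x)}{1-\lambda_kD(x)},\qquad D=g(1+\tilde g).$$
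The matrix of spectral measures therefore converges vaguely, in probability, to a diagonal matrix of measures $\mu_k$ that do not depend on $R$.

For $\theta>0$ we have $\tilde g(b+)=\sqrt y$. In all cases $D(b+)=1/\theta\in(0,\infty]$ and $D(\infty)=0$. So for $k\le s$ there is $x_k>b$ with $\lambda_kD(x_k)=1$. The transform of $\mu_k$ has a pole there, and hence $\mu_k$ has an atom at $x_k$.

Take $c>0$ with $b+2c<x_k$ and $\mu_k(\{x_k\})\ge2c$ for all $k\le s$. Take a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(b+c,\infty)$ and equal to one at each $x_k$. Such a function is Lipschitz in operator norm on symmetric matrices. By (6), $(\bar{\mathbf a}_k^\top\chi(\mathbf G)\bar{\mathbf a}_l)_{k,l\le s}\succeq c\,\mathbf I_s$ with high probability.

Finally, choose $R$ so that $\|\mathbf G-\mathbf G_R\|\le c/2$ with limiting probability at least $1-\delta$. Since $\mathbf G_R-\mathbf W$ has rank at most $2R$, Weyl's inequality then leaves at most $m_0=2R$ eigenvalues of $\mathbf G$ above $b+c$. ∎

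*Proof of theorem 2.* We first check that $A=O_{\mathbb P}(1)$. If $N\le P$, this follows from $\|w_a\|^2\le N$ and Minkowski's inequality. If $N>P$, then
$$\|w_a\|^2/N\le d_1^2/(NP)=O_{\mathbb P}(1+\sigma^2/p).$$
Moreover $w_a=\Pi\mathbf Y^0\hat{\mathbf v}_a/\sqrt P$. For an independent feature column $\mathbf x=(X(z_i))_{i\le N}$, Jensen's inequality gives
$$\mathbb E\sup_a\Big|\frac{\mathbf x\cdot w_a}N\Big|^4\le\mathbb E\Big\|\frac{\mathbf x^\top\Pi\mathbf Y^0}{N\sqrt P}\Big\|^4\le\mathbb E\Big|\frac{\mathbf x^\top\Pi\mathbf y}N\Big|^4\le C\Big(1+\frac{\sigma^4}{N^2}\Big)=O(1),$$
where $\mathbf y$ is one column of $\mathbf Y^0$. Markov's inequality completes the check.

Passing to subsequences, assume $\theta_n\to\theta$ and $N/P\to y\in[0,\infty]$. Fix $s$ with $\lambda_s>\theta$ and $\lambda_s>\lambda_{s+1}$, where $\lambda_{r+1}=0$. Let $h_a^{(s)}$ be the first $s$ coordinates of $h_a$. We claim that for every $\delta>0$ there are $m_0$ and $c>0$ such that, with limiting probability at least $1-\delta$, the seeds lie in
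$$\mathcal G=\Big\{h:\sum_{a\le m_0}h_a^{(s)}h_a^{(s)\top}\succeq c\,\mathbf I_s\Big\}.$$

If $y<\infty$, apply lemma 3 to $\Pi\mathbf Y^0$. The coordinate $h_{ak}$ is $\lambda_k^{1/2}o_{ak}$, multiplied by $d_a/\sqrt{NP}$ when $N>P$. Since $d_a^2/(NP)\ge\gamma_a$, the claim follows.

If $y=\infty$, then $\sigma^2/N\to0$. Each entry of $N^{-1}(u_k(z_i))_i^\top\Pi\mathbf Y^0$ differs from $\lambda_k^{1/2}\xi_{jk}$ by $O((1+\sigma^2)/N)$ in mean square. Thus, uniformly in $a$,
$$h_{ak}=\lambda_k^{1/2}P^{-1/2}\sum_j\xi_{jk}\hat v_{aj}+o_{\mathbb P}(1).$$
Lemma 3, applied to the transpose, gives the claim.

The set $\mathcal G$ is weakly closed. On it, lemma 1 shows that $u_1,\dots,u_s\in\mathcal A(f_1,f_2,\dots)$. If $\theta<\lambda_*$, take $s$ to be the number of eigenvalues at least $\lambda_*$. The algebra then contains every $u_k$. Otherwise $\theta=0$, and we can take $s$ arbitrarily large. In both cases theorem 1 gives convergence in $d_{\mathrm{GH}}$. The statement for diagrams follows from the stability inequality $d_{\mathrm b}\le2d_{\mathrm{GH}}$ [11]. ∎

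*Proof of theorem 3.* Put $a(t)=\sqrt{2\lambda}(\cos t,\sin t)$, and take all angles uniform. Each model below has rows $\mathbf B\phi(z_i)+\sigma\mathbf E_i$, with $\mathbf B$ standard Gaussian. Its positive eigenvalues are all equal and at least $\lambda$, so $\lambda_*\ge\lambda$. If a condition fails, we exhibit two non-isometric manifolds whose data laws have total variation distance bounded away from one along a subsequence. This rules out consistency.

*Suppose $p$ is bounded along a subsequence.* Compare $\phi=a$ with $\phi=2a$. The two experiments differ only in replacing $\mathbf B$ by $2\mathbf B$. These Gaussian laws, in bounded dimension, have total variation distance bounded away from one.

*Suppose $\sigma^2\ge pn^\delta$ along a subsequence.* Take an integer $L\ge\max(2,1/\delta)$. Compare the torus $(a(t),a(t'))$ with the curve $(a(t),a((L+1)t))$. Their moments agree up to degree $L$, because $j+(L+1)j'\ne0$ when $0<|j|+|j'|\le L$.

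Condition on $\mathbf B$ and put $x=\mathbf B\phi/\sigma$, so that $\|x\|\le\epsilon$ with $\epsilon^2=O_{\mathbb P}(n^{-\delta})$. The two densities of a rescaled row, relative to a standard Gaussian vector $\mathbf g$, are $\rho_i(\mathbf g)=\mathbb E_ie^{x\cdot\mathbf g-\|x\|^2/2}$, $i=0,1$. By Jensen's inequality, $\rho_i\ge e^{-\epsilon^2/2}$. For $\epsilon\le1$, the $\chi^2$ divergence between rows is therefore at most
$$e^{\epsilon^2/2}\,\mathbb E(\rho_0-\rho_1)^2=e^{\epsilon^2/2}\sum_{l>L}\frac{\|\mathbb E_0x^{\otimes l}-\mathbb E_1x^{\otimes l}\|^2}{l!}\le C\epsilon^{2L+2}.$$
This is $o_{\mathbb P}(1/n)$, so the total variation distance between the data sets tends to zero.

*Suppose $p\to\infty$ and $(1+\eta)^2\lambda^2\le\theta_n^2$ along a subsequence, for some $\eta>0$.* First compare the circle $a$ with pure noise. For a $2\times2$ matrix $\mathbf M$ with singular values $s_1,s_2$, the variable $a(t)^\top\mathbf Ma(t')$ has the law of
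$$\lambda(s_1+s_2)\cos(t-t')+\lambda(s_1-s_2)\cos(t+t').$$
The two angles are independent and uniform modulo $2\pi$, and $\mathbb Ee^{c\cos t}\le e^{c^2/4}$. Hence
$$\mathbb Ee^{a(t)^\top\mathbf Ma(t')}\le e^{\lambda^2\|\mathbf M\|_{\mathrm F}^2/2}.$$
Restrict the mixture over $\mathbf B$ to the event $\|\mathbf B\|^2\le(1+\eta)p$, which has probability tending to one. The restricted likelihood ratio has second moment under noise at most
$$\mathbb E\Big[\exp\Big(\frac{n\lambda^2}{2\sigma^4}\|\mathbf B^\top\mathbf B'\|_{\mathrm F}^2\Big);\ \|\mathbf B'\|^2\le(1+\eta)p\Big]\le\Big(1-\frac{(1+\eta)\lambda^2}{\theta_n^2}\Big)^{-2}.$$
Here we used that, given the independent copy $\mathbf B'$, the four entries of $\mathbf B^\top\mathbf B'$ are Gaussian with covariance at most $(1+\eta)p\,\mathbf I$. The bound is $O(1)$, so the circle model is contiguous to noise by Cauchy–Schwarz. Adding an independent circle signal to both shows that the torus $(a(t),a(t'))$ is contiguous to the circle. ∎

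## E Proofs and supporting results for section 5

Assume A3 throughout, and put $\alpha=n/\sigma^2=\sqrt{n/p}/\theta_n$. We use the Gaussian bounds of [30]: each of the inequalities $\|\mathbf E\|\le\sqrt p+\sqrt n+x$ and, when $p\ge n$, $s_{\min}(\mathbf E)\ge\sqrt p-\sqrt n-x$ fails with probability at most $e^{-x^2/2}$. In particular $\|\mathbf G(\sigma\mathbf E)\|\le C\theta_n$ with high probability.

For an array $\Psi$ with $n$ rows in a Hilbert space, put $\mathbf K=\Psi\Psi^\top/n$. Let $e^{\ell(\Psi;\mathbf Y)}$ be the density, relative to $\mathsf Q_\sigma$, of $p$ independent columns with law $\mathcal N(0,\sigma^2(\mathbf I+\alpha\mathbf K))$. Direct calculation gives
$$\ell(\Psi;\mathbf Y)=\frac n{2\theta_n^2}\operatorname{tr}\big[\mathbf G(\mathbf Y)\,\mathbf K(\mathbf I+\alpha\mathbf K)^{-1}-\varpi(\mathbf K)\big],\qquad\varpi(x)=\int_0^x\frac{v\,dv}{(1+\alpha v)^2}. \tag{7}$$
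Suppose $\theta_n$ is bounded below and the rows of $\Psi$ are bounded. Then $\ell/n$ is Lipschitz in $\mathbf G$ for the spectral norm. When $\|\mathbf G\|$ is bounded, it is also Lipschitz in $\mathbf K$ for the nuclear norm. The constants do not depend on $n$.

Let $\Phi$ have rows $\phi(z_i)$, and put $\mathbf R=\Psi^\top\Phi/n$. If $\alpha\|\mathbf R\|_{\mathrm F}<1$, a Gaussian integral gives
$$\mathbb E\big[e^{\ell(\Psi;\mathbf X+\sigma\mathbf E)}\mid\Phi\big]=\det(I-\alpha^2\mathbf R\mathbf R^\top)^{-p/2}\le\exp\Big(\frac{n\|\mathbf R\|_{\mathrm F}^2}{2\theta_n^2(1-\alpha^2\|\mathbf R\|_{\mathrm F}^2)}\Big). \tag{8}$$

**Lemma 4.** *Let $\mathbf X'$ be an independent copy of $\mathbf X$, with its own latent positions, and put $U=\langle\mathbf X,\mathbf X'\rangle/\sigma^2$. If $\liminf\theta_n>\lambda_1$, then $\mathbb E[e^U;U\le\delta n]=O(1)$ for some $\delta>0$. If $\theta_n\to\infty$, then $\mathsf P_\sigma$ is contiguous to $\mathsf Q_\sigma$.*

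*Proof.* Given both sets of positions, the mean of $e^U$ is the left side of (8), with $\mathbf R=n^{-1}\sum_i\phi(z_i')\otimes\phi(z_i)$. The summands are independent, centred and bounded, and their covariance operator has norm $\lambda_1^2$.

Bousquet's inequality [31] says that the norm $Z$ of a sum of $n$ i.i.d. centred vectors, bounded by $b$ and with covariance norm $v$, satisfies
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2nv+4b\,\mathbb EZ+2bx/3}\Big).$$
Here it gives
$$\mathbb P\big(\|\mathbf R\|_{\mathrm F}\ge C/\sqrt n+x\big)\le\exp\Big(-\frac{nx^2}{2\lambda_1^2+C/\sqrt n+Cx}\Big). \tag{9}$$
Choose $\lambda_1<\lambda'<\theta'<\liminf\theta_n$. For small $\delta_1$ and large $n$, the bound (8) is at most $\exp(n\|\mathbf R\|_{\mathrm F}^2/(2\theta'^2))$ on $\{\|\mathbf R\|_{\mathrm F}\le\delta_1\}$. Likewise (9) is at most $\exp(-nx^2/(2\lambda'^2))$ for $x\le\delta_1$. Integrating the tail gives $\mathbb E[e^U;\|\mathbf R\|_{\mathrm F}\le\delta_1]=O(1)$.

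By (9), the complementary event has probability at most $e^{-\delta n}$ for some $\delta>0$. It therefore contributes at most one to $\mathbb E[e^U;U\le\delta n]$.

If $\theta_n\to\infty$, then $\alpha\to0$. Since $\mathbf R$ is bounded, the same integration gives $\mathbb Ee^U=O(1)$ without restriction. This is the second moment of $d\mathsf P_\sigma/d\mathsf Q_\sigma$ under $\mathsf Q_\sigma$, so contiguity follows. ∎

For $t\in(0,1)$, let $L_t$ be the density of $t\mathbf X+\sigma\mathbf E$ relative to $\mathsf Q_\sigma$. With $\mathbb E'$ denoting expectation over the independent copy,
$$L_t(\mathbf Y)=\mathbb E'e^{\ell(t\Phi';\mathbf Y)}=\mathbb E'\exp\Big(\frac{t\langle\mathbf Y,\mathbf X'\rangle}{\sigma^2}-\frac{t^2\|\mathbf X'\|_{\mathrm F}^2}{2\sigma^2}\Big). \tag{10}$$

**Lemma 5.** *If $\theta_n\to\theta\in(0,\infty)$, then $F=n^{-1}\log L_t(\mathbf X+\sigma\mathbf E)$ differs from a deterministic sequence by $o_{\mathbb P}(1)$.*

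*Proof.* By (7), $F$ is a Lipschitz function of $\mathbf G$, and it is invariant under permutations of the rows of the data. Given $\mathbf z=(z_i)$, put $\mathbf K=\Phi\Phi^\top/n$. Then $\mathbf G$ has the law of
$$\mathbf K+(\mathbf I+\alpha\mathbf K)^{1/2}\,\mathbf G(\sigma\mathbf E)\,(\mathbf I+\alpha\mathbf K)^{1/2}. \tag{11}$$
On the high-probability set $\|\mathbf E\|\le C\sqrt p$, this is an $O(n^{-1/2})$-Lipschitz function of $\mathbf E$, from Frobenius to spectral norm. By Lipschitz extension and Gaussian concentration, $F$ is within $o_{\mathbb P}(1)$ of its conditional median $\bar F(\mathbf z)$, uniformly in $\mathbf z$.

Let $\mathbf z'$ be an independent copy of $\mathbf z$. Both empirical measures converge to $\nu$. After permuting $\mathbf z'$, we therefore have $n^{-1}\|\Phi-\Phi'\|_{\mathrm F}^2\to0$ in probability. Using the same $\mathbf E$ in (11) for both shows that $\bar F(\mathbf z)-\bar F(\mathbf z')\to0$ in probability. These are independent copies, so $\bar F(\mathbf z)$ concentrates at its median. ∎

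The next lemma turns slight evidence at one signal strength into exponential evidence at any greater strength.

**Lemma 6.** *Suppose $\theta_n\to\theta\in(t^2\lambda_1,\infty)$. Suppose there are tests of $\sigma\mathbf E$ against $t\mathbf X+\sigma\mathbf E$ with level tending to zero and power at least $\eta>0$. Then, for some $c>0$, $L_t(\mathbf X+\sigma\mathbf E)\ge e^{cn}$ with high probability.*

*Proof.* For each fixed $H$, the existence of these tests gives
$$\mathbb P(L_t(t\mathbf X+\sigma\mathbf E)>H)\ge\eta-o(1).$$
Put $U=t^2\langle\mathbf X,\mathbf X'\rangle/\sigma^2$, and take $\delta$ from lemma 4 applied to the signal $t\mathbf X$. At $\mathbf Y=t\mathbf X+\sigma\mathbf E$, split the last expectation in (10) as $L^{\mathrm{lo}}+L^{\mathrm{hi}}$, according to whether $U\le\delta n$. Integrating out the noise,
$$\mathbb EL^{\mathrm{lo}}=\mathbb E[e^U;U\le\delta n]=O(1).$$
Taking $H$ large, we find that $L^{\mathrm{hi}}\ge1$ with probability at least $\eta/2$ for large $n$.

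Now replace $t\mathbf X+\sigma\mathbf E$ by $\mathbf X+\sigma\mathbf E$. This multiplies the integrand in (10) by $e^{(1/t-1)U}$. With $2c=(1/t-1)\delta$, it follows that $L_t(\mathbf X+\sigma\mathbf E)\ge e^{2cn}$ with probability at least $\eta/2$. Lemma 5 finishes the proof. ∎

*Proof of theorem 4.* We argue along subsequences on which $n/p$ converges and $\theta_n\to\theta\in[0,\infty]$. Noise can be added to the data, so a test as in the definition of $\sigma_c$ exists at every level below $\sigma_c$.

**Bounds on $\sigma_c$.** The last statement of lemma 4 gives $\sigma_c^2=O(\sqrt{np})$. Suppose $0<\theta<\lambda_1$. By lemma 3, the top eigenvalue of $\mathbf G(\Pi\mathbf Y)$ is at least $b+c$ with high probability under $\mathsf P_\sigma$. Under $\mathsf Q_\sigma$ this has exponentially small probability, by [30]. Hence $\sigma_c^2\ge(\lambda_1-o(1))\sqrt{np}$.

**Part 1.** If contiguity fails, then along a subsequence there are tests with vanishing level and power bounded below. Lemma 4 gives $\theta<\infty$, and the lower bound on $\sigma_c$ gives $\theta>\lambda_1$.

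Put $t=1/(1+\epsilon/2)$ and $\sigma'=t\sigma>\sigma_c$. After rescaling, the same tests apply to $\sigma'\mathbf E$ against $t\mathbf X+\sigma'\mathbf E$. Lemma 6 applies at noise level $\sigma'$, since $t^2\theta>t^2\lambda_1$. The test $\{L_t\ge e^{cn}\}$ thus has power tending to one against $\mathsf P_{\sigma'}$. Its level is at most $e^{-cn}$ by Markov's inequality. This contradicts $\sigma'>\sigma_c$.

**Part 2: the estimator.** Draw a fresh standard Gaussian $n\times p$ matrix $\mathbf E'$. Form $\widetilde{\mathbf Y}$ from $\sigma\mathbf E'$ by replacing the centred part of its pilot block with $\Pi\mathbf Y^0$.

Enumerate all finitely supported laws $\pi$ on $\mathbb Q^d$, $d\ge1$, with rational masses. For each, draw $\widehat\Psi\in\mathbb R^{n\times d}$ with probability proportional to
$$e^{\ell(\Psi;\widetilde{\mathbf Y})}\pi^{\otimes n}(\Psi).$$
Restrict each column of $\widehat\Psi$ to the first $N$ rows, centre it, and divide by $1+\max_{x\in\operatorname{supp}\pi}\|x\|$. This gives weights with $\|w\|^2\le N$. Interleave them with the PCA weights in a fixed order, and apply the rule of theorem 1. (If $\sigma=0$, use the PCA weights alone.)

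Since $\sigma\le\sigma_c$ and $n=O(p)$, conditions C1–C2 hold, $\theta<\infty$ and $A=O_{\mathbb P}(1)$. If $\theta<\lambda_1=\lambda_*$, the proof of theorem 2 applies. Assume from now on that $\theta\ge\lambda_1$.

**Part 2: some candidate has large likelihood.** By construction $\widetilde{\mathbf Y}=\widetilde{\mathbf X}+\sigma\widetilde{\mathbf E}$. Here $\widetilde{\mathbf E}$ is standard Gaussian and independent of the positions and functions, and $\|\widetilde{\mathbf X}-\mathbf X\|_\circ=o_{\mathbb P}(1)$. Put $\mathbf Y^\circ=\mathbf X+\sigma\widetilde{\mathbf E}$. Lemma 2 gives
$$\|\mathbf G(\widetilde{\mathbf Y})-\mathbf G(\mathbf Y^\circ)\|=o_{\mathbb P}(1). \tag{12}$$
Take $t=1-\epsilon/2$. Then $\sigma/t<\sigma_c$ and $\theta>t^2\lambda_1$, so lemma 6 gives $L_t(\mathbf Y^\circ)\ge e^{cn}$ with high probability. Fix this $c$.

For $\eta\in(0,1)$, choose a measurable map $q$ from $\mathcal Z$ to a finite subset of some $\mathbb Q^d\subset\mathcal H$, with $\|q-t\phi\|\le\eta$ everywhere. Choose a candidate $\pi$ whose masses are at least $e^{-\eta}$ times those of the law of $q$.

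Replacing the rows $t\phi(z_i')$ by $q(z_i')$ changes $\mathbf K$ by $O(\eta)$ in nuclear norm. Also $\|\mathbf G(\mathbf Y^\circ)\|\le C$ with high probability, by (11). It follows from (7) that, for a small fixed $\eta$,
$$\int e^{\ell(\Psi;\mathbf Y^\circ)}d\pi^{\otimes n}(\Psi)\ge e^{-C\eta n}L_t(\mathbf Y^\circ)\ge e^{cn/2} \tag{13}$$
with high probability.

**Part 2: its posterior sample gives a seed.** Choose $\delta>0$ small. By (8), arrays with $\|\Psi^\top\Phi/n\|_{\mathrm F}\le\delta$ contribute at most $e^{cn/8}$ in expectation to the integral in (13). They therefore contribute at most $e^{cn/4}$ with high probability. By (7) and (12), replacing $\mathbf Y^\circ$ with $\widetilde{\mathbf Y}$ changes $\ell$ by $o_{\mathbb P}(n)$, uniformly over the support of $\pi^{\otimes n}$. Hence the sample drawn for this $\pi$ satisfies
$$\|\widehat\Psi^\top\Phi/n\|_{\mathrm F}>\delta$$
with high probability.

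We have $N/n\to1$ and $N^{-1}\sum_{i\le N}\phi(z_i)\to0$. The $d$ associated seeds therefore equal the rows of $\widehat\Psi^\top\Phi/n$, up to a fixed positive factor and an error $o_{\mathbb P}(1)$. They also satisfy $\|h_a-h_a^{(s)}\|\le\tau_s$, because $\|w_a\|^2\le N$. So for some fixed $s$, $m_0$ and $c'>0$, the seeds lie with high probability in the weakly closed set
$$\mathcal G=\Big\{h:\sum_{a\le m_0}\|h_a^{(s)}\|^2\ge c'\Big\}.$$
On $\mathcal G$ some seed is nonzero. By lemma 1, $\mathcal A(f_1,f_2,\dots)$ then contains an eigenfunction with positive eigenvalue, and by irreducibility it contains every $u_k$. Theorem 1 and the stability inequality [11] complete the proof. ∎
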